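# Computing the Value of Foresight with Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler receives IID offers for a resource that stays blocked for $d$ rounds after each allocation. Guarantees for this problem are stated against a prophet who sees all offers in advance, but they are proved against a linear relaxation. We ask what the prophet actually earns. For any rewards and any number of identical resources, we show that the prophet's marginal values form a Gelfand–Tsetlin pattern that evolves by Schützenberger's promotion. For two-valued rewards this process has an explicit stationary law, which gives the prophet's long-run value in a closed form that extends Erlang's loss formula. For a single resource we then determine, for every $d$, all pairs of gambler and prophet values that arise from distributions on $[0,1]$. In particular, foresight is worth at most $5\sqrt5-11\approx0.1803$ per $d+1$ rounds. When the offers are within a factor of two of each other, the gambler earns at least $3/4$ of the prophet's value. Both constants are optimal, and the linear relaxation certifies nothing better than $1/2$ for either.

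**Key words:** Prophet inequalities; reusable resources; loss systems; Young tableaux

## 1 INTRODUCTION

A prophet inequality compares a *gambler*, who decides on random rewards as they arrive, with a *prophet*, who knows them all from the start. When a single reward may be collected, the gambler can secure half of the prophet's expectation [15]. Much more is known for rewards in $[0,1]$. The two values differ by at most $1/4$ [12], and the set of all attainable pairs of values, called the *prophet region*, has been found for independent [11] and for IID rewards [13].

Faw, Papadigenopoulos, Caramanis and Shakkottai [9] introduced a recurrent version of the IID problem, in which collecting a reward blocks the resource for the next $d$ rounds. They give a policy with the optimal asymptotic ratio $\rho(d)=\frac{d+1}{2d+1}$; the matching hardness goes back to [3]. They identify the lack of a description of the prophet's value as their main obstacle, and they replace that value by a linear program (LP).

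The instance that makes $\rho(d)$ tight has a rare reward that is arbitrarily larger than the common one. If it is rescaled to $[0,1]$, the range assumed in the learning results of [9], both players earn almost nothing. This suggests a question:

*How far ahead of the gambler can the prophet be when the rewards are bounded?*

The LP cannot answer it. Let the reward be $1$ with probability $1/d$ and $1/2$ otherwise, with $d$ large. Per $d+1$ rounds, the best gambler earns about $1/2$ and the LP promises $1$. We will see that the prophet earns about $2/3$. A sharp answer requires computing the prophet's value itself.

### 1.1 Main challenges and our contributions

**A closed formula for the prophet.** With $k$ identical resources, the offline optimum solves a dynamic program that tracks the release times of all the resources. We show that it can be followed through $k(d+1)$ marginal values. These interlace, and each round acts on them by a bijection followed by the insertion of the new reward (Lemma 3.5). When the rewards take two values, the insertion is a Gibbs resampling step. This yields the prophet's long-run value for every two-valued distribution, every delay and every number of resources (Theorem 3.1).

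**The prophet region.** For one resource, the worst distribution for a given gambler's value is two-valued. The formula therefore gives the full prophet region for every $d$ (Theorem 4.1). From it we obtain the sharp additive constant $5\sqrt5-11$ and the sharp competitive ratio for rewards in any range $[1,R]$ (Corollary 4.2). The ratio $\rho(d)$ describes the region's tangent at the origin.

**Many resources and continuous rewards.** We compute the limiting error of the LP as the number of resources grows (Corollary 5.1). We also solve a family of distributions with continuous support, whose limit describes Poisson arrivals with uniform rewards (Theorem 5.2).

### 1.2 Related work

**Prophet regions.** Beyond [11, 12, 13], prophet regions are known in several other single-choice models, such as discounted rewards [1]. Our reduction to two values is the dilation (balayage) method of Hill and Kertz [12]. In the present problem, the difficulty lies in evaluating the prophet after that reduction.

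**Loss systems.** Admission policies for reusable resources are usually compared with an LP [18]. Xie, Gurvich and Küçükyavuz [24] prove logarithmic regret against the LP in overloaded networks, and remark that the offline optimum is difficult to use as a benchmark. For two reward classes and exponential durations, Bray [5] shows that the offline optimum is within $O(1)$ of the LP in the nondegenerate case. He conjectures a gap of at least square-root order in the degenerate case. Corollary 5.1 exhibits both behaviors with exact constants. It concerns fixed durations, so it does not settle his conjecture.

**Exactly solvable random optimization.** For one resource, the prophet finds a maximum-weight independent set in the $d$-th power of a path. Gamarnik, Nowicki and Swirszcz [10] obtain the value $2/3$ for $d=1$ and exponential weights. In general the value is a max-plus Lyapunov exponent, a quantity that has been studied through series expansions [2]. The laws we solve are analogues of those that are solvable in planar directed first-passage percolation [20, 22], and the symmetry argument behind Theorem 5.2 is in the spirit of Martin's [20]. Invariant laws for last-passage models on cylinders appear in [7], and nearly rectangular tableaux govern averages in random box-ball systems [16]. We know of no earlier formula for the prophet's value with two positive reward levels and general $d$, even for one resource.

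**Combinatorial tools.** Our marginal values are weighted Greene–Kleitman invariants, whose link with jeu de taquin is surveyed in [6]. The piecewise-linear form of promotion is due to Kirillov and Berenstein [14]. Lemma 3.4 is a tropical octahedron recurrence, and relations of this kind are known for flows in planar networks [8]. We prove it directly from the sorting operation of [17] and the standard exchange property of network flows [21].

## 2 PRELIMINARIES

**Model.** The rewards $X_1,X_2,\dots$ are IID copies of a non-negative integrable variable $X$. The delay is $d\ge1$, and we write $L=d+1$ and $[n]=\{1,\dots,n\}$. There are $k\in[L]$ identical resources; the model of [9] is $k=1$.

A *window* is a set of $L$ consecutive integers. A finite set of rounds is *feasible* if it has at most $k$ elements in every window. These are exactly the sets that $k$ resources can serve, for instance in round-robin order. With $X(S)=\sum_{t\in S}X_t$, the prophet collects
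$$\mathrm{OPT}_n=\max\{X(S):S\subseteq[n]\text{ feasible}\}.$$

**The two values.** The sequence $u_n=\mathbb E[\mathrm{OPT}_n]$ satisfies $u_{n+n'}\le u_n+u_{n'}\le u_{n+n'+d}$. Hence the *prophet's value* $P=\lim u_n/n$ exists, and
$$nP\le\mathbb E[\mathrm{OPT}_n]\le(n+d)P.\tag{1}$$
For $k=1$, the *gambler's value* $V$ is the unique solution of
$$V=\mathbb E\big[(X-dV)^+\big].\tag{2}$$
The name is justified by the following standard fact (compare [4, 19]).

**Fact 2.1.** *For $k=1$, every online policy earns at most $(n+d)V$ in expectation over $n$ rounds. The policy with threshold $dV$ earns at least $nV$.*

*Proof.* Suppose the resource is free in $F$ rounds and $C$ rewards are collected. Then $n\le F+dC\le n+d$. The total reward is at most
$$dV\cdot C+\sum_{t\le n}(X_t-dV)^+\,\mathbb 1\{\text{free at }t\},$$
with equality for the threshold policy. Availability at $t$ is independent of $X_t$, so this expression has mean $V\cdot\mathbb E[dC+F]$. ∎

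## 3 COMPUTING THE PROPHET'S VALUE

Every two-valued distribution can be scaled so that its values are $a$ and $a+1$ for some real $a\ge0$. This section proves the following result.

**Theorem 3.1.** *Let $X=a+1$ with probability $p\in(0,1)$, and $X=a$ otherwise. For each integer $m\ge0$, let $J_m$ have the law*
$$\Pr[J_m=j]\ \propto\ \binom{L+m}{j}\binom{k+m-j}{m}\Big(\frac{p}{1-p}\Big)^j,\qquad j=0,\dots,k.$$
*If $a=m+\xi$ with $\xi\in[0,1]$, then*
$$L\cdot P=ka+(1-\xi)\,\mathbb E[J_m]+\xi\,\mathbb E[J_{m+1}].$$

For $a=0$ this is the discrete-time Erlang loss formula. For $k=d=2$ and $X$ uniform on $\{1,2\}$, it gives $P=18/17$. For $k=1$ we have $\mathbb E[J_m]=\frac{(L+m)p}{m+1+dp}$, and so
$$L\cdot P=\underbrace{a+p}_{\text{accepting everything}}+\underbrace{dp(1-p)\left(\frac{1-\xi}{m+1+dp}+\frac{\xi}{m+2+dp}\right)}_{\text{gain from choosing in hindsight}}.\tag{3}$$

### 3.1 Analysis of the offline optimum

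Through Lemma 3.5, the rewards are arbitrary non-negative numbers.

**Recombining two schedules.** Write $S+S'$ for the multiset union. We need two ways of splitting it back into feasible sets. Both preserve the total reward.

**Lemma 3.2 (Dealing).** *Let $S,S'$ be feasible, and list $S+S'$ in non-increasing order. Then the elements in odd positions form a feasible set, and so do those in even positions.*

*Proof.* Two copies of an element are adjacent in the list, so they are separated. The elements of a window occupy at most $2k$ consecutive positions. ∎

**Lemma 3.3 (Exchange).** *Let $A=(s,t]$ with $t\le s+L$. Let $S,S'\subseteq[t]$ be feasible, and let $x\in(S'\setminus S)\cap A$. There are feasible sets $T,T'$ with $T+T'=S+S'$ such that, inside $A$, the pair $(T,T')$ arises from $(S,S')$ by moving $x$ to the first set and moving at most one element of $S\setminus S'$ to the second.*

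*Proof.* Let $z(u)=|S'\cap(u-L,u]|-|S\cap(u-L,u]|$. Form a directed multigraph on $\mathbb Z$ with the following arcs:

- a *long* arc $r\to r+L$ for each $r\in S'\setminus S$, and a long arc $r+L\to r$ for each $r\in S\setminus S'$;
- $|z(u)|$ *short* arcs between $u$ and $u+1$, pointing left if $z(u)>0$ and right if $z(u)<0$.

The long arc of $r$ crosses the cut between $u$ and $u+1$ exactly when $r\in(u-L,u]$. So each such cut is crossed equally often in both directions, and every vertex has equal in-degree and out-degree.

Merge all vertices larger than $s+L$ into one vertex $\omega$. No long arc becomes a loop, and the long arcs incident to $\omega$ are those of elements of $A$. Choose a simple directed cycle through the arc of $x$. It enters $\omega$ by that arc, and leaves by a short arc or by the arc of an element of $(S\setminus S')\cap A$. Move every element whose long arc lies on the cycle to the other set. Inside $A$, this has the stated effect.

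For $u\le s+L$, the cycle crosses the cut at $u$ equally often in both directions. The first set's count in $(u-L,u]$ therefore changes by the net number of leftward short arcs of the cycle at that cut. This number lies between $0$ and $z(u)$. Hence both new counts lie between the two old counts, and are at most $k$. Any later window meets $[t]$ in a subset of $(s,s+L]$, so both sets are feasible. ∎

**Marginal values.** For $0\le s\le t\le s+L$ and $i\ge0$, define
$$f_i(s,t)=\max\{X(S):S\subseteq[t]\text{ feasible},\ |S\cap(s,t]|\le i\}.$$
Let $\lambda(s,t)\in\mathbb R^k$ have entries $\lambda_i(s,t)=f_i(s,t)-f_{i-1}(s,t)$. We have $f_0(s,t)=\mathrm{OPT}_s$ and $f_k(s,t)=f_{k+1}(s,t)=\mathrm{OPT}_t$. Writing $|\cdot|$ for the sum of the entries of a vector,
$$|\lambda(s,t)|=\mathrm{OPT}_t-\mathrm{OPT}_s.\tag{4}$$

**Lemma 3.4.** *For $s<t<s+L$ and $i\in[k]$,*
$$f_i(s,t)+f_i(s+1,t+1)=\max_{\varepsilon\in\{0,1\}}\big\{f_{i+\varepsilon}(s,t+1)+f_{i-\varepsilon}(s+1,t)\big\}.$$

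*Proof.* For "$\ge$", let $S$ and $S'$ attain $f_{i+\varepsilon}(s,t+1)$ and $f_{i-\varepsilon}(s+1,t)$. Then $S+S'$ has at most one element above $t$, at most $2i$ above $s+1$, and at most $2i+1$ above $s$. Apply Lemma 3.2. The odd positions are admissible for $f_i(s+1,t+1)$, and the even positions for $f_i(s,t)$.

For "$\le$", let $S$ and $S'$ attain $f_i(s,t)$ and $f_i(s+1,t+1)$. If $t+1\notin S'$, then $(S,S')$ is admissible for the term $\varepsilon=0$. Otherwise, apply Lemma 3.3 with $A=(s,t+1]$ and $x=t+1$. The pair $(T,T')$ is admissible for $\varepsilon=0$ if an element of $A$ moves to the second set, and for $\varepsilon=1$ if none does. ∎

**The dynamics of the marginal values.** For $\mu,\nu\in\mathbb R^k$, write $\mu\prec\nu$ if
$$\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\nu_k\ge\mu_k\ge0.$$
A (Gelfand–Tsetlin) *pattern* is a sequence of *rows* $g=(0=g^0\prec g^1\prec\dots\prec g^L)$.

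If $\mu\prec\kappa\prec\nu$, the vectors that can replace $\kappa$ form the box
$$\max(\mu_i,\nu_{i+1})\le\kappa_i\le\min(\mu_{i-1},\nu_i),$$
where $\mu_0=\infty$ and $\nu_{k+1}=0$. The *reflection* of $\kappa$ between $\mu$ and $\nu$ is the opposite point of this box:
$$\kappa'_i=\max(\mu_i,\nu_{i+1})+\min(\mu_{i-1},\nu_i)-\kappa_i.\tag{5}$$
Reflecting a given interior row is an involution on patterns, and it preserves integrality.

Let $\mathrm{ins}(\mu,x)$ list the $k$ largest of $\mu_1,\dots,\mu_k,x$ in non-increasing order. Then $\mu\prec\mathrm{ins}(\mu,x)$ for every row $\mu$, so the following procedure maps patterns to patterns.

> **Algorithm 1: One round of the prophet's marginal values**
>
> **Input:** A pattern $g$ and a reward $x\ge0$.
>
> 1. (*Promotion*) For $r=1,\dots,d$ in turn, replace $g^r$ by its reflection between the current rows $g^{r-1}$ and $g^{r+1}$.
> 2. (*Insertion*) Replace $g^L$ by $\mathrm{ins}(g^d,x)$.

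**Lemma 3.5.** *For each $s\ge0$, the sequence $\Lambda_s=(\lambda(s,s),\dots,\lambda(s,s+L))$ is a pattern. Algorithm 1 maps $(\Lambda_s,X_{s+L+1})$ to $\Lambda_{s+1}$.*

*Proof.* Every set of at most $k$ rounds is feasible. So $\lambda(0,r)=\mathrm{ins}(\lambda(0,r-1),X_r)$ for $r\in[L]$, and $\Lambda_0$ is a pattern.

Suppose that $\Lambda_s$ is a pattern. For $r\in[d]$ and $t=s+r$, put
$$\mu=\lambda(s+1,t),\quad\kappa=\lambda(s,t),\quad\nu=\lambda(s,t+1),\quad\kappa'=\lambda(s+1,t+1).$$
Subtracting $\mathrm{OPT}_s+\mathrm{OPT}_{s+1}$ from both sides in Lemma 3.4 gives
$$\sum_{l\le i}(\kappa_l+\kappa'_l)=\sum_{l\le i}\nu_l+\sum_{l<i}\mu_l+\max(\mu_i,\nu_{i+1}).$$
The case $i=1$ and the successive differences in $i$ are exactly (5). By induction on $r$, the $r$-th reflection finds $\mu,\kappa,\nu$ in rows $r-1,r,r+1$ and writes $\kappa'$, which is row $r$ of $\Lambda_{s+1}$.

Now let $t=s+L+1$. Round $t$ can be added to any feasible subset of $[t-1]$ with fewer than $k$ elements in $(s+1,t-1]$. Hence, for $i\in[k]$,
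$$f_i(s+1,t)=\max\{f_i(s+1,t-1),\ X_t+f_{i-1}(s+1,t-1)\}.$$
Since $\lambda(s+1,t-1)$ is non-increasing, this says that $\lambda(s+1,t)=\mathrm{ins}(\lambda(s+1,t-1),X_t)$. ∎

**The stationary law.** Fix an integer $m\ge0$. Let each reward be $m+1$ ("high") with probability $p$, and $m$ ("low") otherwise. Let $N(\mu)$ count the entries of $\mu$ equal to $m+1$. Let $\sigma_j$ be the row with $j$ entries $m+1$ followed by $k-j$ entries $m$.

Denote by $\Omega$ the finite set of integer patterns whose top row $g^L$ is one of $\sigma_0,\dots,\sigma_k$. Since $k\le L$, we have $\Lambda_0\in\Omega$.

**Lemma 3.6.** *Algorithm 1, driven by these rewards, is a Markov chain on $\Omega$. The law $\pi(g)\propto\big(\frac p{1-p}\big)^{N(g^L)}$ is stationary.*

*Proof.* Promotion is a bijection of $\Omega$ that fixes the top row, so it preserves $\pi$.

Now let $\mu$ be row $d$ of a pattern in $\Omega$. By interlacing, $\mu_1,\dots,\mu_{k-1}\in\{m,m+1\}$ and $\mu_k\le m+1$. If $N(\mu)=j<k$, the rows $\sigma_l$ with $\mu\prec\sigma_l$ are exactly
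$$\sigma_j=\mathrm{ins}(\mu,m)\qquad\text{and}\qquad\sigma_{j+1}=\mathrm{ins}(\mu,m+1).\tag{6}$$
Insertion selects them with probabilities $1-p$ and $p$, which are proportional to their weights under $\pi$. If $N(\mu)=k$, the only such row is $\sigma_k$, and both rewards produce it. Thus insertion resamples the top row from its conditional law under $\pi$ given the other rows. ∎

We must also rule out that the prophet's patterns remain in a part of $\Omega$ with different statistics. The next lemma, proved in Appendix A, does this.

**Lemma 3.7.** *Some state of $\Omega$ can be reached from every state. Consequently $\pi$ is the only stationary law.*

**Wrapping up.** It remains to count patterns and to pass from integer to real $a$.

*Proof of Theorem 3.1.* First let $a=m$. By (4),
$$\mathbb E[\mathrm{OPT}_{s+L}-\mathrm{OPT}_s]=km+\mathbb E[N(\Lambda_s^L)].$$
Average over $s=0,\dots,n-1$ and let $n\to\infty$. The left side tends to $LP$. By Lemmas 3.5–3.7 and the ergodic theorem for finite chains, the right side tends to $km+\mathbb E_\pi[N(g^L)]$.

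Integer patterns with top row $\sigma_j$ correspond to semistandard tableaux of shape $\sigma_j$ with entries in $[L]$. By the hook-content formula [23, Corollary 7.21.4], their number is the product of $(L+l-i)/\mathrm{hook}(i,l)$ over the cells $(i,l)$ of the shape.

Compare $\sigma_j$ with the rectangle $\sigma_0$. The $j$ new cells contribute $\binom{L+m}{j}$. In each row $i\le j$, the old hook lengths $k-i+1,\dots,k-i+m$ all grow by one. This contributes
$$\prod_{i=1}^j\frac{k-i+1}{k-i+m+1}=\binom{k+m-j}{m}\Big/\binom{k+m}{m}.$$
So $N(g^L)$ has the law of $J_m$ under $\pi$, which proves the integer case.

For real $a$, write $X_t=a+B_t$ and fix $B\in\{0,1\}^n$. Let $v(r)$ be the largest value of $B(S)$ over feasible $S\subseteq[n]$ of size $r$, for each attainable size. By Lemma 3.2, sets of sizes $r-1$ and $r+1$ can be dealt into two feasible sets of size $r$. Hence $v$ is concave, and
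$$\mathrm{OPT}_n=\max_r\{ar+v(r)\}=\sum_{r\ge1}\big(a+v(r)-v(r-1)\big)^+.$$
Since $v$ is integer-valued, this is affine in $a$ on each interval $[m,m+1]$. The same is therefore true of $P$. ∎

## 4 CHARACTERIZING THE PROPHET REGION

In this section $k=1$ and the reward distribution is arbitrary. For $a\ge0$, with $m=\lfloor a\rfloor$ and $\xi=a-m$, define
$$h(a)=\frac{1-\xi}{a+m+1}+\frac{\xi}{a+m+2}=\frac{2(m+1)}{(a+m+1)(a+m+2)}.$$
This function is continuous and decreasing, and $h(m)=\frac1{2m+1}$ at the integers.

**Theorem 4.1.** *Fix $d\ge1$. A pair $(V,P)$ arises from some distribution on $[0,1]$ if and only if $0\le V\le\frac1{d+1}$ and*
$$V\ \le\ P\ \le\ V\left(1+\frac{d-a}{d+1}\,h(a)\right),\qquad\text{where }a=\frac{dV}{1-dV}\in[0,d].$$

The upper boundary consists of $d$ rational arcs. When the gambler's threshold $dV$ equals $\frac m{m+1}$ for some $m\in[d]$, the sharp inequality takes the form
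$$\frac VP\ \ge\ \frac{\rho(d)}{\rho(m)}.$$
The limit $V\to0$ recovers the ratio $\rho(d)$ of [9].

**Corollary 4.2.** *For every $d\ge1$:*

1. *If the rewards lie in $[0,1]$, then $P-V\le\dfrac{5\sqrt5-11}{d+1}$.*
2. *If the rewards lie in $[1,R]$ with $R>1$, then $P\le\Big(1+h\big(\tfrac1{R-1}\big)\Big)V$.*

*In each part, no smaller constant is valid for all $d$.*

By (1) and Fact 2.1, part 1 means that a fixed threshold loses at most $(5\sqrt5-11)\frac n{d+1}+1$ in expectation against the prophet, for every horizon $n$. For $R\ge2$, part 2 gives the competitive ratio $\frac{2R^2-R}{4R^2-5R+2}$. This equals $3/4$ at $R=2$ and decreases to $1/2$.

### 4.1 Analysis of the extremal distributions

**Reducing to two values.** We first show that spreading the rewards out can only help the prophet.

**Lemma 4.3.** *Suppose $X\le u$ almost surely and $0\le\tau<u$. Let $X^*$ equal $u$ with probability $\mathbb E[(X-\tau)^+]/(u-\tau)$, and $\tau$ otherwise. Then the prophet's value for $X^*$ is at least that for $X$.*

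*Proof.* Given the rewards, independently set $X_t^*=u$ with probability $(X_t-\tau)^+/(u-\tau)$, and $X_t^*=\tau$ otherwise. These are IID copies of $X^*$ with conditional means $\max(X_t,\tau)\ge X_t$. Since $\mathrm{OPT}_n$ is convex and non-decreasing in the rewards, Jensen's inequality gives the claim. ∎

**Putting it all together.** We apply the lemma at the gambler's own threshold, where it leaves $V$ unchanged.

*Proof of Theorem 4.1.* Equation (2) gives $V\le(1-dV)^+$, so $V\le1/L$. Fact 2.1 gives $P\ge V$. The cases $V=0$ and $V=1/L$ correspond to $X\equiv0$ and $X\equiv1$, for which $P=V$.

Otherwise put $\tau=dV$ and $p=V/(1-\tau)\in(0,1)$. Then
$$a=\frac{\tau}{1-\tau}=dp.$$
Apply Lemma 4.3 with $u=1$. The variable $X^*/(1-\tau)$ equals $a+1$ with probability $p$, and $a$ otherwise. By (3), the prophet's value $P^*$ for $X^*$ satisfies
$$LP^*=(1-\tau)\big(Lp+p(d-a)h(a)\big)=V\big(L+(d-a)h(a)\big).$$
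This is the upper bound.

Conversely, given $V\in(0,1/L)$, define $\tau$ and $p$ as above. Let the reward be $1$ with probability $p$ and $y$ otherwise, where $y\in[0,\tau]$. By (2), the gambler's value is $V$ for every such $y$. The prophet's value is $1$-Lipschitz in $y$. It equals $P^*$ at $y=\tau$, and by (3) it equals $p/(1+dp)=V$ at $y=0$. So it takes every value in between. ∎

*Proof of Corollary 4.2.* For part 1, since $dV=\frac a{1+a}$, Theorem 4.1 shows that the largest value of $L(P-V)$ is
$$\max_{0\le a\le d}\Big(1-\frac ad\Big)\psi(a),\qquad\psi(a)=\frac{a\,h(a)}{1+a}.$$
As $d\to\infty$, this increases to $\sup\psi$.

- On $[0,1]$ we have $\psi(a)=\frac{2a}{(1+a)^2(2+a)}$. Its derivative has the sign of $1-a-a^2$, and $\psi\big(\frac{\sqrt5-1}2\big)=5\sqrt5-11$.
- On $[1,2]$ we have $\psi(a)=\frac{4a}{(1+a)(2+a)(3+a)}$, which decreases from $1/6$.
- On $[2,3]$ we have $\psi\le\frac34h(2)=\frac3{20}$, and beyond that $\psi\le h(3)=\frac17$.

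Hence $\sup\psi=5\sqrt5-11$.

For part 2, scale the rewards into $[b,b+1]$, where $b=\frac1{R-1}$. If $dV\ge b$, divide the rewards by $b+1$ and apply Theorem 4.1. Its parameter satisfies $a\ge b$, so $P\le(1+h(b))V$.

If $dV<b$, then (2) gives $LV=\mathbb E[X]$. Write $\mathbb E[X]=b+p$. The condition $dV<b$ becomes $dp<b$. We may assume $0<p<1$, since otherwise $X$ is constant. Apply Lemma 4.3 with $\tau=b$ and $u=b+1$, and then (3). Each fraction $\frac{dp}{l+dp}$ is at most $\frac b{l+b}$, so
$$L(P-V)\le b\,h(b)\le h(b)\,LV.$$

For sharpness, take the values $b$ and $b+1$ with $p=b/d$. Then $P/V=1+\frac{d-b}{d+1}h(b)$, which tends to $1+h(b)$ as $d\to\infty$. ∎

## 5 MANY RESOURCES AND CONTINUOUS REWARDS

### 5.1 The error of the linear relaxation

With $k$ resources, the LP only requires that rewards be collected in at most a $k/L$ fraction of the rounds. In the setting of Theorem 3.1, its value per $L$ rounds is $ka+\min(k,Lp)$.

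Let $p=\alpha k/L$, so that $\alpha>0$ is the load of high offers per resource. Let $D_k$ be the limit, as $d\to\infty$, of the LP's error $ka+\min(k,Lp)-LP$. The following is proved in Appendix B.

**Corollary 5.1.** *Let $a=m$ be an integer. As $k\to\infty$,*
$$D_k\to\frac{m\alpha}{1-\alpha}\ \ (\alpha<1),\qquad\frac{D_k}{\sqrt{2k}}\to\frac{\Gamma(\frac{m+2}2)}{\Gamma(\frac{m+1}2)}\ \ (\alpha=1),\qquad D_k\to\frac{m+1}{\alpha-1}\ \ (\alpha>1).$$
*For other values of $a$, the limits are the linear interpolations of these.*

### 5.2 A solvable family with continuous support

**Theorem 5.2.** *Let $k=1$ and $X=(c-Y)^+$, where $c>0$ and $Y$ is exponential with mean $1$. Then*
$$P=\sum_{j=1}^d\binom{d-1}{j-1}\frac{c^{j+1}}{(j+1)!}\ \Big/\ \sum_{j=0}^d\binom dj\frac{c^j}{j!}.$$

*Proof.* Let $\Delta_t=\mathrm{OPT}_t-\mathrm{OPT}_{t-1}$, with $\mathrm{OPT}_t=0$ for $t\le0$. The recursion $\mathrm{OPT}_t=\max(\mathrm{OPT}_{t-1},\mathrm{OPT}_{t-L}+X_t)$ gives
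$$\Delta_t=(c-\Sigma_t-Y_t)^+,\qquad\Sigma_t=\Delta_{t-d}+\dots+\Delta_{t-1}.$$
So the last $d$ increments form a Markov chain on the non-negative vectors with sum at most $c$.

Let $\eta$ be Lebesgue measure on $[0,\infty)$ plus a unit atom at $0$. Given the past, $\Delta_t$ has law $e^{-(c-\Sigma_t-x)}\eta(dx)$ on $[0,c-\Sigma_t]$. Suppose the state has law proportional to $\eta^{\otimes d}$ on the state space. Then the density of $(\Delta_{t-d},\dots,\Delta_t)$ with respect to $\eta^{\otimes(d+1)}$ depends only on the sum of the coordinates. Its last $d$ coordinates therefore have the same law as its first $d$, and that law is stationary.

From any state, the chain is at $0$ after $d$ steps with probability at least $e^{-cd}$. Hence it converges to the stationary law, and $P$ is the stationary mean of one coordinate.

Split the state space by the set of non-zero coordinates. A piece with $j$ such coordinates has mass $c^j/j!$, and each of them integrates to $c^{j+1}/(j+1)!$ over it. Summing over the pieces gives the formula. ∎

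Take $c=\beta/d$ and let $d\to\infty$. The non-zero offers then arrive at rate $\beta$ per delay period and, measured in units of $c$, become uniform on $[0,1]$. By dominated convergence, the prophet's reward per delay period tends to a ratio of modified Bessel functions:
$$\frac{dP}{c}\ \longrightarrow\ \frac{I_2(2\sqrt\beta)}{I_0(2\sqrt\beta)}.$$

## CONCLUSION AND FURTHER DIRECTIONS

We computed the prophet's value for two-valued rewards and any number of identical reusable resources. For a single resource, this gave a complete comparison of prophet and gambler under bounded IID rewards.

The prophet region for $k\ge2$ remains open. Lemma 4.3 and Theorem 3.1 still bound the prophet, but the optimal gambler's threshold depends on the release times, so the reduction need not preserve her value. It would also be interesting to find the region for independent rewards that are not identically distributed, and to learn whether other reward laws make Algorithm 1 solvable for $k\ge2$.

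## A COMPUTING THE PROPHET'S VALUE: OMITTED PROOFS

*Proof of Lemma 3.7.* All entries of patterns in $\Omega$ are integers of size at most $m+1$. So $\mu\prec\nu$ implies $N(\nu)-N(\mu)\in\{0,1\}$. Call level $r\in[L]$ of $g$ *marked* if $N(g^r)=N(g^{r-1})+1$.

**Step 1: marks move down by one level.** Let $g'$ be a successor of $g$, and let $r\in[d]$. Suppose that $N(g^L)=j<k$ and that levels $r+1,\dots,L$ of $g$ are marked. We claim that level $r$ of $g'$ is marked.

The row $\kappa'=g'^{\,r}$ is the reflection of $\kappa=g^r$ between $\mu=g'^{\,r-1}$ and $\nu=g^{r+1}$. Let $i=N(\nu)=j-(L-r-1)$, so that $N(\kappa)=i-1$. Interlacing gives
$$\kappa_i\ge\nu_{i+1}\ge g^L_{j+1}=m,$$
and hence $\kappa_i=\nu_{i+1}=m$. There are two cases.

- If $N(\mu)=i-1$, then (5) gives $\kappa'_i=m+(m+1)-m=m+1$.
- If $N(\mu)=i-2$, then $\kappa'_{i-1}\ge\nu_i=m+1$.

In both cases $N(\kappa')>N(\mu)$, as claimed.

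**Step 2: during $k$ consecutive high rewards, the top row equals $\sigma_k$ at some point.** Suppose that $N(g^L)<k$ before each of these rewards. By (6), each of them marks level $L$. By Step 1 and induction, the top $l$ levels are marked after $l$ of them, for every $l\le k$. So $N(g^L)=k$ after the last one.

**Step 3: a periodic input leads to a fixed state.** Start from any state and repeat the block of $k$ high rewards followed by $L-k$ low rewards. Put $w_r=|g^r|-|g^{r-1}|$.

Summing (5) over $i$ gives $|\kappa|+|\kappa'|=|\mu|+|\nu|$. So reflecting row $r$ swaps $w_r$ and $w_{r+1}$, and promotion rotates $(w_1,\dots,w_L)$ to $(w_2,\dots,w_L,w_1)$. Insertion then adds the change in $N(g^L)$ to the last entry. By (6), this change is non-negative for a high reward and non-positive for a low one.

The input has period $L$, so each of the $L$ rotating entries always meets the same reward. Each is therefore a monotone bounded sequence of integers, and is eventually constant. From then on the top row is constant, and by Step 2 it is $\sigma_k$.

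A low reward can produce $\sigma_k$ only if $g^d=\sigma_k$, in which case $w_L=0$. So at the end of a late block we have $w_{k+1}=\dots=w_L=0$, that is, $g^k=\dots=g^L=\sigma_k$. For $r\le k$, interlacing with $g^0$ and $g^k$ forces $g^r$ to consist of $r$ entries $m+1$ followed by zeros.

This state does not depend on the starting point, and the finite input that reaches it has positive probability. ∎

## B MANY RESOURCES AND CONTINUOUS REWARDS: OMITTED PROOFS

*Proof of Corollary 5.1.* Put $\beta=\alpha k$. As $d\to\infty$, the law of $J_m$ tends to
$$\Pr[J=j]\propto\binom{k+m-j}m\frac{\beta^j}{j!},\qquad0\le j\le k,$$
and $D_k=\min(k,\beta)-\mathbb E[J]$. The variable $I=k-J$ has the law
$$\Pr[I=i]\propto\binom{i+m}m\alpha^{-i}\prod_{r=0}^{i-1}\Big(1-\frac rk\Big),\qquad 0\le i\le k.$$

**Case $\alpha>1$.** Here $D_k=\mathbb E[I]$. By dominated convergence, this tends to the mean of the negative binomial law with weights $\binom{i+m}m\alpha^{-i}$. That mean is $\frac{m+1}{\alpha-1}$.

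**Case $\alpha=1$.** Again $D_k=\mathbb E[I]$. The product is at most $e^{-i(i-1)/(2k)}$, and it tends to $e^{-y^2/2}$ when $i/\sqrt k\to y$. Dominated convergence of Riemann sums gives
$$\frac{\mathbb E[I]}{\sqrt k}\to\frac{\int_0^\infty y^{m+1}e^{-y^2/2}\,dy}{\int_0^\infty y^me^{-y^2/2}\,dy}=\sqrt2\,\frac{\Gamma(\frac{m+2}2)}{\Gamma(\frac{m+1}2)}.$$

**Case $\alpha<1$.** For $j<k$ we have
$$(j+1)\Pr[J=j+1]=\beta\,\frac{k-j}{k+m-j}\,\Pr[J=j].$$
Summing over $j$ gives $D_k=\beta\,\mathbb E[q(I)]$, where $q(0)=1$ and $q(i)=\frac m{i+m}$ for $i\ge1$.

The law of $J$ is the Poisson law with mean $\beta$, restricted to an event of probability tending to one and reweighted by factors in $[1,(k+1)^m]$. So for each $\delta>0$, the probability that $|I/k-(1-\alpha)|>\delta$ is exponentially small in $k$. It follows that $D_k\to\frac{m\alpha}{1-\alpha}$.

The statement for real $a$ follows from the interpolation in Theorem 3.1. ∎
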